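# Foresight, the Folk Theorem and Logit Quantal Response

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study repeated games with observed actions, no cheap talk, and private payoff shocks that are independent across players and i.i.d. over time. Each player learns her whole sequence of shocks before play begins. Nyarko (2001) observed that this foresight is irrelevant to myopic players. We prove three results for patient ones. First, for any number of players, the limit set of feasible outcomes is described by one entropy inequality per player. Second, if no player can ever secure her highest stage payoff unaided, every efficient feasible payoff strictly above the players' threat levels is a limit of Bayesian Nash equilibrium payoffs. With additive shocks the threat level is the mixed minmax. Third, play that nearly maximizes a weighted sum of payoffs is, on discounted average, close to a logit response in that sum, with one temperature per player. Temperature zero means best response, and for additive shocks we give conditions under which all temperatures are positive.

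*Journal of Economic Literature* Classification Numbers: C72, C73, D82, D83. Keywords: Quantal Response Equilibrium, Folk Theorem, Foresight, Implicit Communication.

## 1 Introduction

Private payoff information enters repeated games in two standard ways. In the rational learning models of Kalai and Lehrer (1993) and Jordan (1995), a player learns her type once, before play. In the models of Fudenberg and Kreps (1993) and McKelvey and Palfrey (1995), which lead to quantal response equilibrium (QRE), she receives a new shock each time she plays. Nyarko (2001) joined the two by taking a player's type to be her entire sequence of shocks. This gives the player foresight. As he points out, the change is harmless because his players maximize current payoffs.

We ask what happens when the players are patient. A patient player may use today's action to tell the others about tomorrow's shocks, and the two models then come apart. There are three findings.

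The first concerns feasibility. Imagine that in the one-shot game the players could talk before acting. Call a conversation self-financing if the information each player reveals is at most the entropy left in her action, given the talk and her shock. In the limit, patient players with foresight can achieve exactly the closure of the outcomes of self-financing conversations (Theorem 4.1). This strictly improves on the model without foresight whenever pooling information would raise welfare.

The second concerns incentives. Under a non-degeneracy condition, every efficient point of this set that lies strictly above the threat levels is approached by exact Bayesian Nash equilibria of the discounted game (Theorems 4.2A and 4.2B). No messages, transfers or public randomization are used, and no player ever observes another's shocks.

The third returns to quantal response. Randomness in a player's action is what lets her communicate, so it has a shadow price. Play that nearly maximizes welfare must therefore be nearly a *logit* response in welfare, with the shadow price as temperature. For additive shocks we give conditions that make all temperatures positive (Theorems 4.3A and 4.3B). An observer who knows a player's current payoffs exactly will then see her make logit errors, although the model contains no extreme value shocks, control costs or costs of attention.

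The closest work is Gossner, Hernández and Neyman (2006), who found the entropy constraint when one player foresees a state process and a second does not. Cuff and Zhao (2011, Theorem 5.1) showed that the second player need not observe past states. Larrousse, Lasaulce and Bloch (2015) added noisy monitoring, and report only partial results when the signaling runs in both directions. To our knowledge, Theorem 4.1 is the first characterization in which every player has private foresight. Its proof combines the block coding of these papers with interactive source coding (Kaspi (1985), Ma and Ishwar (2013), Braverman and Rao (2014)).

Our use of frequency tests to secure efficient payoffs follows Jackson and Sonnenschein (2007) and Escobar and Toikka (2013), who allow messages, and Escobar and Llanes (2018), who do not. In the last two papers, private information concerns an ergodic Markov state and says little about the distant future. With foresight, some types know that their entire future is atypical, and they too must be kept from deviating. Type-by-type participation is a known obstacle when several players have permanent types (see Koren (1992) and Pęski (2014)). We meet it with an exit option that is valuable to every type but is rarely used.

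It is well known that entropy terms produce logit formulas. See Mattsson and Weibull (2002), Matějka and McKay (2015) and, in repeated games, Gossner, Laraki and Tomala (2009). What is new here is that the logit form is forced on all nearly efficient play of the Bayesian game.

## 2 The Model with Shocks and Conversations

### 2.1 The Static Game, Γ

There are $I\ge2$ players. Player $i$ has a finite action set $A^i$ containing at least two actions, labelled 0 and 1. Her shock $e^i$ has distribution $r^i$ on a compact metric space $\mathcal E^i$, and her utility $u^i:A\times\mathcal E^i\to[0,1]$ is continuous. Here $A=\prod_iA^i$, $\mathcal E=\prod_i\mathcal E^i$ and $r=\otimes_ir^i$. Let $\mathcal A^{-i}$ be the set of product distributions on $A^{-i}$.

In the *Additive Shocks Model*, $\mathcal E^i$ is a compact subset of $\mathbb R^{A^i}$, $r^i$ has a density, and
$$u^i(a,e^i)=w^i(a)+e^i(a^i).$$

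Entropy, mutual information and relative entropy are written $\mathbf H$, $\mathbf I$ and $\mathrm{KL}$, with natural logarithms. The binary entropy function is $H_2$. Spaces of distributions carry the weak topology.

### 2.2 Conversations

**Definition 2.1.** A *conversation* consists of a finite list of speakers $i_1,\dots,i_K$, finite message sets, and Borel rules of the following kind. After $e\sim r$ is drawn, speaker $i_k$ draws a public message $m_k$ as a function of her own shock and the earlier messages $m_{<k}$. Given the transcript $U=(m_1,\dots,m_K)$, each player then draws her action independently from a distribution $\alpha^i(U,e^i)$. The conversation is *silent* if $K=0$.

The likelihood of a list of messages is a product of factors, each involving one shock. So the shocks remain independent after any list of messages, and the pairs $(e^i,a^i)$ are independent given $U$. By the chain rule,
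$$\mathbf I(e^i;U)=\sum_{k:\,i_k=i}R_k,\qquad R_k\equiv\mathbf I(e^{i_k};m_k\mid m_{<k}).\tag{1}$$

**Definition 2.2.** Player $i$'s *surplus* in a conversation is
$$s^i\equiv\mathbf H(a^i\mid U,e^i)-\mathbf I(e^i;U)=\mathbf H(a^i\mid U)-\mathbf I(e^i;U,a^i).\tag{2}$$
The conversation is *self-financing* if $s^i\ge0$ for all $i$. Let $\mathcal Q$ be the closure of the set of laws of $(e,a)$ under self-financing conversations. Let $V$ be the set of payoff vectors $(\int u^i\,dQ)_i$ with $Q\in\mathcal Q$.

Finitely many conversations can be mixed. Pad them with constant messages so that they have the same list of speakers, and let player 1 first announce, independently of her shock, which one is to be used. The law of $(e,a)$ and the surpluses are affine in the mixing weights. Hence $\mathcal Q$ and $V$ are convex and compact.

### 2.3 Logit Responses

For a vector $y$ of payoffs to actions and a temperature $\kappa>0$, let $\mathrm{logit}_\kappa(y)$ give action $x$ a probability proportional to $\exp(y(x)/\kappa)$. Put $G_\kappa(y)=\kappa\log\sum_x\exp(y(x)/\kappa)$ and $G_0(y)=\max_xy(x)$. For a mixed action $\alpha$ define
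$$\Delta_\kappa(\alpha,y)\equiv G_\kappa(y)-\alpha\cdot y-\kappa\mathbf H(\alpha).\tag{3}$$
For $\kappa>0$ this equals $\kappa\,\mathrm{KL}(\alpha\,\|\,\mathrm{logit}_\kappa(y))$. For $\kappa=0$ it is the loss from not best responding.

## 3 The Bayesian Repeated Game, $B_\delta$

### 3.1 Shocks as Types

The game Γ is played at dates $n=1,2,\dots$, and the shock vectors $e_n$ are i.i.d. with law $r$. At date 0 player $i$ learns her type $\tau^i=(e^i_1,e^i_2,\dots)$. After that she observes only the histories $h_n=(a_1,\dots,a_n)$. A behavior rule $f^i$ is a Borel map from her type and the history to a mixed action. By Kuhn's theorem we may also describe rules using private randomization that the player remembers.

For a discount factor $\delta\in(0,1)$, the *outcome* of a profile $f$ is
$$Q_\delta(f)\equiv(1-\delta)\sum_n\delta^{n-1}\,\mathrm{Law}(e_n,a_n).$$
Player $i$'s ex ante payoff is $\int u^i\,dQ_\delta(f)$. An *equilibrium* of $B_\delta$ is a profile in which every type of every player maximizes her expected discounted utility, given the rules of the others. Beliefs in an equilibrium are correct, so Nyarko's absolute continuity condition holds.

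### 3.2 Threat Levels and Welfare

For $\pi\in\mathcal A^{-i}$ let $g^i(\pi,e^i)=\max_xu^i(x,\pi,e^i)$. Player $i$'s *minmax* is
$$\underline v^i\equiv\min_{\pi\in\mathcal A^{-i}}\int g^i(\pi,e^i)\,dr^i.$$
Let $d^i(\pi)$ be the maximum of $E\,u^i(a^i,a^{-i},e^i)$ over all joint laws under which $(e^i,a^{-i})\sim r^i\otimes\pi$ and $a^i$ is independent of $a^{-i}$. Her *threat level* is $d^i\equiv\inf_\pi d^i(\pi)$. It lies between $\underline v^i$ and the minmax over pure profiles of the opponents.

A *welfare function* is a continuous $W:A\times\mathcal E\to\mathbb R$, for instance $\sum_i\lambda_iu^i$. Define
$$S_0\equiv\sup_{\text{silent conversations}}EW,\qquad S\equiv\max_{Q\in\mathcal Q}\int W\,dQ,\qquad S_1\equiv\int\max_aW(a,e)\,dr.$$
Then $S_0\le S\le S_1$. If shocks are observed date by date, $e_n$ is independent of $h_{n-1}$, and play after each history is a silent conversation. So without foresight no profile yields more than $S_0$, at any discount factor.

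## 4 Efficiency and Quantal Response: The Main Results

**Theorem 4.1.** *(Feasible outcomes)*

*(i) For every $\delta$ and every profile $f$, $Q_\delta(f)\in\mathcal Q$.*

*(ii) For every $Q\in\mathcal Q$ and every neighborhood of $Q$, there is a profile $f$ such that $Q_\delta(f)$ lies in that neighborhood for all $\delta$ close to 1.*

The equilibrium results use the following condition.

**(NS)** *(No Self-sufficiency)* For all $i$ and all $e^i\in\mathcal E^i$,
$$\max_{a^i}\min_{a^{-i}}u^i(a,e^i)<\max_au^i(a,e^i).$$

**Theorem 4.2A.** *(Folk theorem) Suppose (NS) holds. Let $v\in V$ satisfy $v^i>d^i$ for all $i$. For every $\varepsilon>0$ there are $L$ and $\bar\delta<1$ such that, for all $\delta>\bar\delta$, $B_\delta$ has an equilibrium in which each player's ex ante payoff is at least $v^i-\varepsilon$, and no rule uses shocks more than $L$ dates ahead. If $v$ is also Pareto efficient in $V$, it is a limit of equilibrium payoffs as $\delta\to1$.*

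These profiles remain equilibria if players can see only $L$ dates ahead, since that restriction only removes deviations.

**Theorem 4.2B.** *(The Additive Shocks Model) Suppose shocks are additive and no function $w^i(a^i,\cdot)$ is constant. Then (NS) holds and $d^i=\underline v^i$. A Pareto efficient point $v$ of $V$ is a limit of equilibrium payoffs if $v^i>\underline v^i$ for all $i$, and only if $v^i\ge\underline v^i$ for all $i$.*

Now fix a welfare function $W$. Given a profile $f$, define
$$\alpha^i_n\equiv\mathrm{Law}(a^i_n\mid h_{n-1},e^i_n),\qquad y^i_n(x)\equiv E\big[W(x,a_n^{-i},e_n)\mid h_{n-1},e^i_n\big].$$
Thus $\alpha^i_n$ is player $i$'s behavior as seen by an observer who knows the history and her current payoff function.

**Theorem 4.3A.** *(Efficient play is logit) There are temperatures $\kappa_1,\dots,\kappa_I\ge0$, depending only on $W$ and $r$, with the following properties.*

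*(i) For every $\delta$, every profile $f$ and every player $i$,*
$$(1-\delta)\sum_n\delta^{n-1}E\,\Delta_{\kappa_i}(\alpha^i_n,y^i_n)\ \le\ S-\int W\,dQ_\delta(f).\tag{4}$$

*(ii) If $S_0<S_1$, then $S_0<S$. If in addition $W(\cdot,e)$ has a unique maximizer for $r$-a.e. $e$, then $S<S_1$ and some $\kappa_i$ is positive.*

In the Additive Shocks Model take $W=\sum_i\lambda_iu^i$ with all $\lambda_i>0$, and put $w=\sum_i\lambda_iw^i$. Say that $i$ and $j$ *interact* if there is no mixed profile $\pi$ of the remaining players at which $w(a^i,a^j,\pi)$ is a function of $a^i$ plus a function of $a^j$.

**(C)** *(Connectedness)* The graph joining the players who interact is connected.

**(R)** *(Richness)* For every $i$ and $x\in A^i$, with positive $r^i$-probability $x$ is the unique maximizer of $w(\cdot,a^{-i})+\lambda_ie^i(\cdot)$ for all $a^{-i}$.

**Theorem 4.3B.** *(The Additive Shocks Model) With $W$ as above, suppose that (C) and (R) hold and $S_0<S_1$. Then $S_0<S<S_1$, and every $\kappa_i$ is positive.*

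Under these hypotheses, if welfare tends to $S$, then (4) shows that the discounted average of $\mathrm{KL}(\alpha^i_n\,\|\,\mathrm{logit}_{\kappa_i}(y^i_n))$ tends to zero for every player. At most dates, play is then an approximate logit QRE of the stage game with common payoff $W$ and the current posterior over shocks.

By Theorem 4.2B, equilibria with welfare tending to $S$ exist if no $w^i(a^i,\cdot)$ is constant and some maximizer of $W$ in $\mathcal Q$ gives each player more than her minmax. The second requirement is automatic in a symmetric game with all $\lambda_i=1$. A symmetric maximizer gives each player $S/I>S_0/I$. A static QRE is silent and pays each player at least her minmax, so $S_0/I\ge\underline v^i$.

## 5 The Details

This section states the propositions behind the theorems and gives two examples. The proofs are in the appendix.

### 5.1 The Information Budget

**Proposition 5.1.** *Under any profile, $(e_n,h_{n-1},a_n)$ has the law of $(e,U,a)$ in some conversation. The surpluses $s^i_n$ of these conversations satisfy $\sum_{n\le N}s^i_n\ge0$ for all $i$ and $N$.*

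A *$T$-date profile* specifies play for $T$ dates and uses only the shocks of those dates. Its *average law* is $T^{-1}\sum_{n\le T}\mathrm{Law}(e_n,a_n)$.

**Proposition 5.2.** *Every $Q\in\mathcal Q$ is a limit of average laws of finite-horizon profiles of this kind.*

The idea is to hold the conversation about one block of dates during the $K$ preceding blocks, one message per block. Each player hides her compressed messages in the randomness of her actions.

### 5.2 Incentives

A *phase of length $N$* assigns to every history of fewer than $N$ dates a nonempty set of permitted actions for each player. A *plan* selects a permitted action after every such history. For now the restrictions are binding and payoffs are undiscounted sums.

**Proposition 5.3.** *(The cooperative phase) Let $\sigma$ be a $T$-date profile with average payoffs $\hat v$, and let $\varepsilon>0$. There are phases of lengths $N=MT$, $M=1,2,\dots$, in which each player $i$ has a permitted strategy that earns at least $N(\hat v^i-\varepsilon)$ with probability tending to 1 as $M\to\infty$, uniformly over the plans of the others.*

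This guarantee covers most types. The next phase covers all of them.

**Proposition 5.4.** *(The exit phase) Suppose (NS) holds. Fix $i$, a totally mixed $\pi\in\mathcal A^{-i}$ and $\varepsilon\in(0,1)$. There is $\gamma>0$ such that, for all large $N$, there is a phase of length $N$ in which the players other than $i$ always have exactly one permitted action, and:*

*(a) for every sequence of her shocks, player $i$ can earn at least $\sum_{t\le N}g^i(\pi,e^i_t)+\gamma N$;*

*(b) with probability tending to 1 over her shocks, no plan earns her more than $N(d^i(\pi)+2\varepsilon)$.*

Part (a) gives every type a stake in the relationship, and part (b) keeps typical types from exiting. The exit options of two players cannot both be honored in the same block. Such collisions are rare, however, and the prospect of future blocks is enough to make the loser comply.

### 5.3 The Price of Entropy

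For $\kappa\in\mathbb R_+^I$ let
$$D(\kappa)\equiv\sup\Big\{EW+\sum_i\kappa_is^i\Big\},$$
where the supremum is over all conversations, self-financing or not. The temperatures in Theorem 4.3A may be taken to be any minimizer of $D$.

**Proposition 5.5.** *We have $S=\min_{\kappa\ge0}D(\kappa)$. Suppose further that the shock spaces are finite and $r$ has full support. For a profile $p=(p^i)$ of shock distributions put*
$$\Phi_\kappa(p)\equiv\max_\alpha\Big\{E_{p,\alpha}W+\sum_i\kappa_iE_{p^i}\mathbf H(\alpha^i(e^i))\Big\}-\sum_i\kappa_i\mathrm{KL}(p^i\|r^i),$$
*where $\alpha$ ranges over silent action rules. Then $D(\kappa)$ is the value at $r$ of the least function above $\Phi_\kappa$ that is concave in each $p^i$ separately.*

Envelopes of this kind go back to Aumann and Hart (1986), and were used for interactive coding by Ma and Ishwar (2013). Le Treust and Tomala (2019) price an entropy constraint for a single sender.

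**Example 5.1.** *(An exact solution)* There are two players, and shocks and actions are binary. Shocks are uniform. Each player earns 1 if the *other's* action equals her own shock, and 0 otherwise. With $W=(u^1+u^2)/2$ we have $S_0=1/2$ and $S_1=1$. Let $x\approx0.110$ solve $H_2(x)=\frac12\log2$. We claim that
$$S=x^2+(1-x)^2\approx0.804.$$
To attain this, each player reports her shock with error probability $x$, and follows the other's report with error probability $x$. Both surpluses are zero.

For the upper bound put $z^i=(2P(e^i=1\mid U)-1)^2$ and $\tilde z^i=(2P(a^i=1\mid U)-1)^2$. Let $\bar z$ be the average of these four variables' expectations. For $j\ne i$ we have $P(a^j=e^i\mid U)\le\frac12+\frac14(z^i+\tilde z^j)$, so $EW\le(1+\bar z)/2$. The function
$$\psi(z)=\log2-H_2\Big(\frac{1-\sqrt z}2\Big)=\sum_{l\ge1}\frac{z^l}{2l(2l-1)}$$
is convex and increasing. Self-financing implies $E\psi(z^i)+E\psi(\tilde z^i)\le\log2$. Hence $\psi(\bar z)\le\frac12\log2$, that is, $\bar z\le(1-2x)^2$. This proves the claim.

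**Example 5.2.** *(Coordination)* Take two players with two actions each and $\lambda=(1,1)$. Before rescaling to $[0,1]$, let $w^1=w^2=1\{a^1=a^2\}$, and let all shock coordinates be independent and uniform on $[0,3]$. Conditions (C) and (R) hold. Also $S_0<S_1$, since a nearly indifferent player should follow a partner with a strong preference. The game is symmetric. So patient players with foresight have equilibria whose welfare exceeds everything feasible without foresight, and their best equilibria are asymptotically logit at positive temperatures.

## 6 Conclusion

Whether shocks are learned at date 0 or date by date makes no difference to myopic players. For patient players it changes the efficient frontier whenever shared information is valuable. We have identified the new frontier, given conditions under which equilibria reach it, and shown that logit behavior arises on it.

Our equilibria are Bayesian Nash, as in the rational learning literature, and we do not claim that the punishments are sequentially rational. We do not describe the inefficient equilibria or, for non-additive shocks, the payoffs between $\underline v^i$ and $d^i$. The definition of $\mathcal Q$ places no bound on the number of messages. Independence of shocks across players is used throughout.

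## 7 Appendix: The Proofs

### 7.1 Proof of Proposition 5.1

The probability of a history given the types is a product of factors, one for each $\tau^i$. So the pairs $(\tau^i,a^i_n)$ are independent given $h_{n-1}$.

List the actions in $h_{n-1}$ one at a time, by date and then by player. Integrate out the shocks of dates other than $n$. The joint law of $e_n$ and an initial segment $z$ of the list then has the form $\prod_i\ell^i(z,e^i)\,r^i(de^i)$. Appending an action of player $j$ changes only $\ell^j$, so the conditional law of that action depends only on $z$ and $e^j_n$. In the same way, given $(h_{n-1},e_n)$ the date $n$ actions are independent, with laws $\alpha^i_n$. This is a conversation with transcript $h_{n-1}$.

Next,
$$\sum_{n\le N}\mathbf I(e^i_n;h_{n-1},a^i_n)\le\sum_{n\le N}\mathbf I(e^i_n;h_N)\le\mathbf I(\tau^i;h_N)=\sum_{n\le N}\mathbf I(\tau^i;a^i_n\mid h_{n-1})\le\sum_{n\le N}\mathbf H(a^i_n\mid h_{n-1}).$$
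The second step uses independence of the shocks over time. The third uses the chain rule and the conditional independence noted above. By (2) this is the assertion. ∎

### 7.2 Proof of Proposition 5.2

Let $\mathcal C$ be the closure of the set of average laws. It is convex, because profiles can be concatenated. The silent conversation with uniform actions has all surpluses positive. After mixing with it, it suffices to show that $\mathcal C$ contains the law of any conversation with all $s^i>0$.

Let $P$ denote the law of $\ell$ independent copies of such a conversation. Bold letters denote words of length $\ell$. Put $J_k=\lceil\exp(\ell(R_k+\eta))\rceil$ and $J^i=\prod_{k:i_k=i}J_k$. By (1) we may fix $\eta>0$ so small that
$$\lim_{\ell\to\infty}\ell^{-1}\log J^i<\mathbf H(a^i\mid U,e^i)\quad\text{for all }i.\tag{5}$$

Divide time into $K+B$ blocks of $\ell$ dates. We first allow a publicly known random code, and suppose that the indices defined below are delivered at no cost. The two uses of Jensen's inequality follow Yassaee, Aref and Gohari (2013), and the binning of actions follows Gel'fand and Pinsker (1980).

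*Messages.* For every block $b>K$, every $k$ and every possible $\mathbf m_{<k}$, the code contains an independent list of $J_k$ words drawn i.i.d. from $P(\cdot\mid\mathbf m_{<k})$. Speaker $i=i_k$ knows her block $b$ shocks $\mathbf e^i$ and the words already selected for that block. She selects an index with probability proportional to the weight
$$\rho_k(\mathbf m)=P(\mathbf m\mid\mathbf m_{<k},\mathbf e^i)/P(\mathbf m\mid\mathbf m_{<k})$$
of the corresponding word, and selects index 1 if all weights vanish. Each listed word has expected weight at most 1. Averaging over the list and using Jensen's inequality, she selects the word $\mathbf m$ with probability at least
$$J_kP(\mathbf m\mid\mathbf m_{<k})\frac{\rho_k(\mathbf m)}{\rho_k(\mathbf m)+J_k}=\frac{P(\mathbf m\mid\mathbf m_{<k},\mathbf e^i)}{1+\rho_k(\mathbf m)/J_k}.\tag{6}$$

The $k$-th index for block $b$ is *due* in block $b-K+k-1$. The indices due from player $i$ in any one block, padded with dummies if necessary, form an element $\iota$ of a set of size $J^i$.

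*Actions.* For every block and player, the code contains an independent, uniformly random map $\phi$ from $(A^i)^\ell$ to that set. Write $P(\mathbf a)$ for $P(\mathbf a^i=\mathbf a\mid\mathbf U,\mathbf e^i)$, evaluated at the words and shocks of the current block. In the first $K$ blocks let $P(\mathbf a)$ be uniform instead. Player $i$ draws her action word from $P$ conditioned on $\phi(\mathbf a)=\iota$. If that event has $P$-probability zero, she *fails* and plays arbitrarily.

Condition on all shocks, lists and indices. These are independent of the maps $\phi$. By Jensen's inequality, and independently across players, she plays $\mathbf a$ without failing with probability at least
$$\frac1{J^i}\cdot\frac{P(\mathbf a)}{P(\mathbf a)+1/J^i}=\frac{P(\mathbf a)}{1+J^iP(\mathbf a)}.\tag{7}$$

Under $P$, the law of large numbers gives $\ell^{-1}\log\rho_k\to R_k$ and $-\ell^{-1}\log P(\mathbf a)\to\mathbf H(a^i\mid U,e^i)$. By the choice of $J_k$ and by (5), the denominators on the right of (6) and (7) tend to 1 in $P$-probability. Multiply these bounds. For each block $b>K$, the law of $(\mathbf e,\mathbf U,\mathbf a)$ on the event of no failure dominates $P$ times a factor that lies in $[0,1]$ and tends to 1 in $P$-probability. Hence the probability of failure and the total variation distance to $P$ both tend to zero. In the first $K$ blocks, (5) and (7) likewise show that the probability of failure vanishes.

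*Removing the two devices.* Replace free delivery by letting everyone read the indices off the observed action words, using $\phi$. The timing is feasible: index $k-1$ is read before the block in which index $k$ is due, and index $K$ is read before block $b$ begins. This process coincides with the previous one unless some player fails. Letting $\ell\to\infty$ and then $B\to\infty$, the average law tends to that of the conversation.

Finally, the code takes finitely many values, and each value defines a finite-horizon profile. The average law under the random code is therefore a finite mixture of points of $\mathcal C$, and lies in $\mathcal C$. ∎

### 7.3 Proof of Theorem 4.1

By Proposition 5.1, the uniform mixture of the conversations of dates $1,\dots,N$ is self-financing. So the average law of the first $N$ dates lies in $\mathcal Q$. For sequences of at most polynomial growth,
$$(1-\delta)\sum_n\delta^{n-1}x_n=(1-\delta)^2\sum_N\delta^{N-1}\sum_{n\le N}x_n.\tag{8}$$
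Thus $Q_\delta(f)$ is a countable convex combination of these average laws, which proves (i).

For (ii), repeat forever a $T$-date profile given by Proposition 5.2. Its outcome tends to its average law as $\delta\to1$. ∎

### 7.4 Proof of Proposition 5.3

The phase consists of $M$ rounds of $T$ dates. Let $h$ denote a history within a round, and let $p^j(\cdot\mid h)$ be the law under $\sigma$ of $j$'s action given $h$. Under $\sigma$ the players' actions are independent given $h$. Only actions with $p^j(x\mid h)>0$ are permitted, so only histories of positive probability under $\sigma$ occur. Constants in $O(\cdot)$ do not depend on $M$ or on the plans.

*The test.* We use a conditional frequency test in the manner of Gossner (1995). For $x\in A^j$ and $y\in A^{-j}$, let $Z^j(h,x,y)$ be the sum, over all visits to $h$ so far, of
$$\big(1\{a^j=x\}-p^j(x\mid h)\big)\,1\{a^{-j}=y\}.$$
If some $|Z^j|$ exceeds $M^{2/3}$ at the end of a round, player $j$ is *frozen* for the rest of the phase. An *epoch* is a maximal run of rounds with the same set $F$ of frozen players. There are at most $I+1$ epochs.

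At successive visits to $h$ within an epoch, the frozen players must play successive terms of a fixed sequence of joint actions. Its $t$-th term is a profile $a^F$ with the largest deficit, namely $t\prod_{j\in F}p^j(a^j\mid h)$ minus the number of its earlier appearances. Before each choice the deficits sum to 1, so the chosen profile has positive probability. After the choice they all exceed $-1$ and sum to zero. They therefore stay bounded.

*Frequencies are correct whatever the players do.* Let $c(h)$ and $c(h,a)$ count the visits to $h$ in an epoch, and those at which $a$ is played. If $j\notin F$, then $|Z^j|\le M^{2/3}+1$ at both ends of the epoch. Hence
$$c(h,a)=p^j(a^j\mid h)\sum_xc(h,(x,a^{-j}))+O(M^{2/3}).$$
Apply this to the unfrozen players in turn, each time summing over the actions of those already treated. Then use the bounded deficits of the frozen players. The result is
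$$c(h,a)=c(h)\prod_jp^j(a^j\mid h)+O(M^{2/3}).$$
Sum over epochs and use induction on the length of $h$. Each complete history $z$ of a round occurs $MP_\sigma(z)+O(M^{2/3})$ times.

*The guarantee.* Let $i$ follow $\sigma^i$ in every round in which she is not frozen. On the null event that $\sigma^i$ prescribes a forbidden action, she plays any permitted one. Fix the plans of the others.

Their actions are functions of the public history, and her shocks are fresh in each round. So in a round in which she is not frozen, the law of her shocks given the earlier rounds and the current $h$ is the same as under $\sigma$. Until she is frozen, each $Z^i$ is therefore a martingale over rounds with increments bounded by 1. By Kolmogorov's inequality she is frozen with probability $O(M^{-1/3})$.

Let $\bar u(z)$ be her expected payoff in a round under $\sigma$, given $z$. For the same reason, her realized payoffs minus $\bar u(z)$ are bounded martingale differences until she is frozen. So with probability $1-O(M^{-1/3})$ her total payoff is
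$$M\sum_zP_\sigma(z)\bar u(z)+O(M^{2/3})=N\hat v^i+O(M^{2/3}).\qquad∎$$

### 7.5 Proof of Proposition 5.4

Drop the index $i$. Write $x$ for her action, $y$ for the profile of the others, and $g(e)$ for $g^i(\pi,e)$.

*Constants.* Since $\pi$ is totally mixed, (NS) gives $g(e)<\max_au(a,e)$ for every $e$. By compactness the difference is at least some $\beta>0$.

Also by compactness, there are $\theta\in(0,\varepsilon)$ and a neighborhood $\mathcal O$ of $r^i\otimes\pi$ such that every law of $(e,x,y)$ satisfies
$$\mathrm{Law}(e,y)\in\mathcal O\ \text{ and }\ \max_{x,y}|P(x,y)-P(x)\pi(y)|\le3\theta\quad\Longrightarrow\quad Eu\le d^i(\pi)+\varepsilon.\tag{9}$$
Otherwise a limit of counterexamples would contradict the definition of $d^i(\pi)$.

Choose an integer $q\ge3/\beta$, and then $k$ with $2^k\ge(\#A^{-i})^q$ and $q2^{-k}\le\theta/2$. Put $\gamma=1/(2^k+q)$, so that $\gamma\le\theta/2$. Let $x^*(e)$ be a Borel best reply to $\pi$. Partition $\mathcal E^i$ into finitely many Borel cells, on each of which $x^*$ is constant and every $u(a,\cdot)$ varies by at most $\gamma/4$.

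The phase begins with a preamble of $O(\log N)$ dates, and at least $2\log_2N$. The rest consists of whole *cycles*, each having $2^k$ *work dates* followed by $q$ *reward dates*.

*Schedules.* A schedule specifies a profile $y_t$ for every work date. It *fits* a shock sequence if, for every date $t$, cell $C$ and profile $y$,
$$\Big|\sum_{\text{work dates }s\le t}1\{e_s\in C\}\big(1\{y_s=y\}-\pi(y)\big)\Big|\le N^{2/3}.\tag{10}$$
By Hoeffding's inequality, for large $N$ a schedule drawn i.i.d. from $\pi$ fits a given sequence with probability at least $1/2$. Fitting depends only on the sequence of cells, and there are $\exp(O(N))$ such sequences. If $N^2$ schedules are drawn independently, then with positive probability every sequence is fitted by one of them.

Fix such a family, and discard the members that fit no sequence. Summing (10) over cells shows that, on every interval of dates, the counts of each remaining schedule match $\pi$ up to $O(N^{2/3})$.

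*The rules.* In the preamble the others play 0, and player $i$ names a schedule in the family using actions 0 and 1. On work dates the others follow that schedule.

Label the work dates of each cycle by the elements of $\mathbb F_2^k$. Add the labels of the dates on which $i$ plays action 1. A fixed surjection from $\mathbb F_2^k$ to $(A^{-i})^q$ turns this sum into the profiles that the others must play on the cycle's reward dates. Starting from any intended actions, she can obtain any sum by changing her action at one date. (This is the Hamming code device of steganography; see Crandall (1998).)

After the preamble, player $i$ is unrestricted until, for some $x$ and $y$,
$$\Big|\sum_{\text{work dates }s\le t}1\{x_s=x\}\big(1\{y_s=y\}-\pi(y)\big)\Big|>\theta N.\tag{11}$$
From then on she must play 0.

*Proof of (a).* She names a schedule that fits her shocks. On work dates she plays $x^*(e_t)$, except for at most one change per cycle. She chooses the change so as to earn $\max_au(a,e_t)$ on each reward date of that cycle.

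There are $\gamma N-O(\log N)$ cycles. By (10), the left side of (11) never exceeds $\gamma N+O(N^{2/3})$, so for large $N$ she is never restricted. Without the changes, (10) and the choice of cells show that the work dates would pay at least the sum of $g(e_t)$ over those dates, less $\gamma N/2+O(N^{2/3})$. In each cycle the reward dates pay at least $q\beta\ge3$ more than $g$, and the change costs at most 1. Her total is therefore at least
$$\sum_{t\le N}g(e_t)+2\gamma N-\gamma N/2-O(N^{2/3}).$$
This proves (a) for large $N$.

*Proof of (b).* Under any plan, the left side of (11) ends at no more than $\theta N+O(N^{2/3})$, because a constant action adds only $O(N^{2/3})$. More than half the dates are work dates when $N$ is large. So the empirical law of $(e_t,x_t,y_t)$ on work dates satisfies the second condition in (9).

The first condition does not involve her actions. The set $\mathcal O$ contains a neighborhood defined by finitely many continuous test functions. By Hoeffding's inequality and a union bound, the first condition holds simultaneously for all of the at most $N^2$ schedules, with probability tending to 1. The work dates then pay at most $N(d^i(\pi)+\varepsilon)$. The other dates number at most $\theta N/2+O(\log N)\le\varepsilon N$. ∎

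### 7.6 Proof of Theorem 4.2A

The set of laws defining $d^i(\pi)$ has a closed graph in $\pi$, so $d^i(\cdot)$ is upper semicontinuous. We may therefore choose totally mixed $\pi_i\in\mathcal A^{-i}$, and reduce $\varepsilon$, so that $v^i>d^i(\pi_i)+6\varepsilon$ for all $i$. It suffices to construct equilibria paying at least $v^i-4\varepsilon$.

By Proposition 5.2, choose a $T$-date profile with average payoffs $\hat v^i\ge v^i-\varepsilon$. Let $\gamma$ be the least of the constants that Proposition 5.4 gives for the pairs $(i,\pi_i)$. Put
$$\zeta=\min\{\varepsilon,\gamma\}/(8I).$$
Let $N=MT$ be large, let $L=N+1\ge1/\zeta$, and consider any $\delta$ with $1-\delta^L\le\zeta$.

*The block game.* A block has $L$ dates. At its first date each player must play 0 or 1, where 1 is a *claim*. If nobody claims, the cooperative phase follows. Otherwise the exit phase of the lowest-numbered claimant follows. A player's block type is her $L$ shocks, and her block payoff is $L^{-1}\sum_{t\le L}\delta^{t-1}u^i_t$. This differs from her average payoff in the phase by at most $2\zeta$.

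Let $X^i$ be the compact convex set of distributions over $i$'s plans for the block that claim with probability at most $\zeta$. Suppose the others draw plans independently according to $\xi^{-i}\in X^{-i}$. For any type and strategy of $i$, her expected block payoff differs from her expected phase average, conditional on no other claim, by at most
$$(I+1)\zeta\le\min\{\varepsilon,\gamma\}/4.\tag{12}$$

By Proposition 5.4(b), outside a set of types of probability $o(1)$, claiming yields at most $d^i(\pi_i)+2\varepsilon+\varepsilon/4$. By Proposition 5.3 and Markov's inequality, outside another set of probability $o(1)$, the cooperative guarantee fails with conditional probability at most $\varepsilon$. Not claiming then yields at least $v^i-3\varepsilon-\varepsilon/4$, which is strictly more.

Both $o(1)$ terms are uniform in $\xi^{-i}$ and $\delta$. Fix $N$ so that they sum to at most $\zeta$. Then every unconstrained best response rule against $X^{-i}$ induces a distribution in $X^i$.

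Consider the correspondence that assigns to $\xi\in\prod_iX^i$ the distributions induced by best response rules. For each player it is the integral, over her types, of the set of optimal mixtures of plans. It is therefore upper hemicontinuous with nonempty, convex and compact values (Aumann (1965); the argument is that of Schmeidler (1973)). Kakutani's theorem gives a fixed point $\xi$.

After a change on a null set, we have an equilibrium of the block game in which every type best responds. It pays $i$ ex ante at least $v^i-3\varepsilon-\varepsilon/4-\zeta\ge v^i-4\varepsilon$. Every type has the option of claiming. By Proposition 5.4(a), (12) and $2\zeta\le\gamma/4$, the equilibrium value of *every* block type is therefore at least
$$L^{-1}\sum_{t\le L}\delta^{t-1}g^i(\pi_i,e^i_t)+\gamma/2.\tag{13}$$

*The repeated game.* In each successive block the players use this block equilibrium, with that block's shocks and fresh randomization. A forbidden action is publicly visible. If $i$ is the first to take one (with ties broken by index), the others play $\pi_i$ independently at all later dates.

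Fix any type $\tau^i$. As long as she takes only permitted actions, the plans of the others in different blocks are independent draws from $\xi^{-i}$. So her prescribed rule is optimal among the strategies that never take a forbidden action.

Now take any other strategy, and modify it as follows. When it is first about to take a forbidden action, finish the block with permitted actions and then follow the prescribed rule. Measured in block payoffs discounted to the start of that block, this loses at most 1 in the current block. The original strategy earns at most $g^i(\pi_i,e^i_n)$ in expectation at each later date $n$. By (13), the modification gains at least
$$\frac{\delta^L}{1-\delta^L}\cdot\frac\gamma2\ \ge\ \frac{1-\zeta}\zeta\cdot\frac\gamma2\ >\ 1$$
in the later blocks. So no deviation is profitable for any type.

Finally, equilibrium payoffs lie in the compact set $V$, by Theorem 4.1(i). If $v$ is Pareto efficient, the sets $\{v'\in V:v'^i\ge v^i-\varepsilon\text{ for all }i\}$ shrink to $\{v\}$ as $\varepsilon\to0$. ∎

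### 7.7 Proof of Theorem 4.2B

If (NS) failed, some $u^i(a^i,\cdot,e^i)$ would be constant, and so would $w^i(a^i,\cdot)$.

If $a^{-i}\sim\pi$ is independent of $a^i$, then
$$Eu^i=E[w^i(a^i,\pi)+e^i(a^i)]\le\int g^i(\pi,e^i)\,dr^i.$$
Equality holds when $a^i$ is a best reply to $\pi$ given $e^i$. Hence $d^i=\underline v^i$, and sufficiency follows from Theorem 4.2A.

For necessity, note that after any history the actions of the others have a product law that does not depend on $i$'s type or rule. Let $i$ best respond to this law myopically, using only her current shock. Then $e^i_n$ is independent of $h_{n-1}$, so she earns at least $\underline v^i$ in expectation at every date. ∎

### 7.8 Proof of Proposition 5.5

By mixing, the set of vectors $(EW,s^1,\dots,s^I)$ generated by conversations is convex. It contains a point with all $s^i>0$, and $S$ is the supremum of $EW$ subject to $s\ge0$. Lagrange duality under Slater's condition gives $S=\min_{\kappa\ge0}D(\kappa)$.

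Now let the shock spaces be finite, and let $p_U$ be the profile of posteriors given $U$. Since $\mathbf I(e^i;U)=E\,\mathrm{KL}(p^i_U\|r^i)$, optimizing over the action rules turns the objective in $D(\kappa)$ into $E\,\Phi_\kappa(p_U)$.

A message splits the speaker's posterior into finitely many posteriors with the same mean, and leaves the other posteriors unchanged. Every such splitting is produced by some message rule. Hence $D(\kappa)=\Psi(r)$, where $\Psi(p)$ is the supremum of $E\,\Phi_\kappa$ over finite sequences of splittings starting at $p$.

Clearly $\Psi\ge\Phi_\kappa$. It is concave in each coordinate, because one more splitting can be placed at the start. By Jensen's inequality it lies below every separately concave function that lies above $\Phi_\kappa$. ∎

### 7.9 Proof of Theorem 4.3A

Let $\kappa$ minimize $D$.

(i) In any conversation put $y^i(x)=E[W(x,a^{-i},e)\mid U,e^i]$. Replace $i$'s action rule by $\mathrm{logit}_{\kappa_i}(y^i)$, or by a maximizer of $y^i$ if $\kappa_i=0$. This changes only $EW$ and $\mathbf H(a^i\mid U,e^i)$. By (3) it raises the objective in $D(\kappa)$ by $E\Delta_{\kappa_i}(\alpha^i,y^i)$. Hence
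$$EW+\sum_j\kappa_js^j+E\Delta_{\kappa_i}(\alpha^i,y^i)\le D(\kappa)=S.\tag{14}$$
Apply (14) to the date $n$ conversation of Proposition 5.1 and take the discounted average. By that proposition and (8), the discounted average of each $s^j_n$ is nonnegative. This gives (4).

(ii) Suppose $c\equiv(S_1-S_0)/2>0$. By continuity of $W$, there is a conversation with $EW\ge S_0+c$: each player reports the cell of a fine partition that contains her shock. Let $b>0$ be an upper bound for all its $\mathbf I(e^i;U)$.

For small $\eta>0$, take a silent conversation with $EW\ge S_0-\eta$, and let each player switch to a uniform action with probability $\eta$. Welfare is then at least $S_0-O(\eta)$, and every surplus is at least $H_2(\eta/\#A)$. Mix the two conversations, with weight $t=H_2(\eta/\#A)/(2b)$ on the first. The mixture is self-financing once $t\le1/2$, and its welfare is at least $S_0+tc-O(\eta)$. Since $t/\eta\to\infty$ as $\eta\to0$, we get $S>S_0$.

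Suppose now that the maximizer $a^*(e)$ is almost surely unique and that $S=S_1$. Along self-financing conversations with $EW\to S_1$, we have $P(a\ne a^*(e))\to0$. By Fano's inequality,
$$\mathbf I(e^i;U)\le\mathbf H(a^i\mid U,e^i)=\mathbf H(a^i\mid U,e)\to0\quad\text{for all }i.$$
By Pinsker's inequality, the expected total variation distance between $r$ and the posterior given $U$ tends to zero. For fixed $U$ the action rules form a silent conversation. So $EW\le S_0+o(1)$, a contradiction.

Hence $S<S_1$. Since fine reports give $D(0)=S_1$, the minimizer $\kappa$ is not zero. ∎

### 7.10 Proof of Theorem 4.3B

The shocks have densities, so $W(\cdot,e)$ almost surely has a unique maximizer. Theorem 4.3A gives $S_0<S<S_1$ and $\kappa\ne0$.

Suppose some temperature is zero. By (C) there are interacting players $i,j$ with $\kappa_i=0<\kappa_j$. Take self-financing conversations with $EW\to S$. Their objectives in $D(\kappa)$ also tend to $S$. We shall raise these objectives by an amount bounded away from zero, contradicting $D(\kappa)=S$.

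*Step 1: player $i$ reveals almost nothing.* Let $B_\eta(U)$ be the set of her shocks at which two coordinates of $y^i$ are within $\eta$ of each other. The difference $y^i(x)-y^i(x')$ is $\lambda_i(e^i(x)-e^i(x'))$ plus a function of $U$. Since $r^i$ has a density, $r^i(B_\eta(U))\le\omega(\eta)$ for some function $\omega$, independent of $U$ and of the conversation, with $\omega(\eta)\to0$ as $\eta\to0$.

Self-financing gives $\mathbf I(e^i;U)\le\log\#A^i$. Compare the law of $(e^i,U)$ with the product of its marginals. The data processing inequality gives, for small $\eta$,
$$P(e^i\in B_\eta(U))\le\frac{\log\#A^i+\log2}{\log(1/\omega(\eta))}.$$
Outside $B_\eta(U)$, an action that does not maximize $y^i$ loses at least $\eta$. By (14), her expected loss tends to zero. Letting $\eta$ be small, we conclude that $a^i$ is the unique maximizer of $y^i$ with probability tending to 1. By Fano's inequality $\mathbf H(a^i\mid U,e^i)\to0$, and hence $\mathbf I(e^i;U)\to0$.

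*Step 2: her action remains uncertain.* By Pinsker's inequality, the posterior of $e^i$ given $U$ tends to $r^i$ in total variation, in probability. On the set of shocks that (R) provides for $x$, the maximizer of $y^i$ is $x$, whatever $U$ is. With Step 1, this gives a constant $c>0$ such that, with probability tending to 1, $p(x)\equiv P(a^i=x\mid U)\ge c$ for all $x$.

*Step 3: announcing it is valuable.* Change the conversation as follows. Player $i$ draws her action as before and announces it in a final message. Player $j$ uses the logit response given the longer transcript. The others ignore the new message.

The change in $s^i$ does not matter, since $\kappa_i=0$. No $\mathbf I(e^l;U)$ with $l\ne i$ changes, because $a^i$ and $e^l$ are independent given $U$. The action entropies of players other than $i$ and $j$ are also unchanged. Let $\pi$ be the law of those players' actions given $U$, and for $x\in A^i$ define the vector
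$$y_x(a^j)=w(x,a^j,\pi)+\lambda_je^j(a^j).$$
By (3), the objective rises by at least
$$E\Big[\sum_xp(x)\,G_{\kappa_j}(y_x)-G_{\kappa_j}\Big(\sum_xp(x)\,y_x\Big)\Big].$$

The bracket is nonnegative by convexity. When all $p(x)>0$, it vanishes only if the vectors $y_x$ differ from one another by constants, which is impossible because $i$ and $j$ interact. The bracket is continuous in $(p,\pi,e^j)$, so it has a positive minimum on the compact set where all $p(x)\ge c$. By Step 2 the gain is bounded away from zero, which is the required contradiction. ∎
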